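# The Optimal Dimension-Free Rate of Deterministic Decomposition Methods for Symmetric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the decomposition of González, Rofman and Reyero, in which an affine section passes through every point of the convex set. Suppose that only the diameter $D$ of this set in the energy norm and the asymmetry $s$ of the parameter set are bounded. We prove that the best worst-case error of a deterministic method solving $N$ partial problems is, up to absolute constants, $D\min\{N^{-1/2},s^{1/3}N^{-2/3}\}$. The examples giving the lower bound satisfy all the original hypotheses; their dimension, their load and one Lipschitz constant depend on $N$ and $s$. Deterministic methods which use the sections only to form a gradient, as the original algorithm does, have optimal error of order $DN^{-1/2}$.

**Key-words:** variational inequalities, decomposition methods, lower complexity bounds, affine sections, acceleration.

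## 1 Introduction

In this work we determine how fast a decomposition method of the type introduced in [5] can be. A symmetric variational inequality amounts to minimizing a quadratic functional $J$ on a convex set $K$. In [5] this set is written as

$$K=\bigcup_{x\in K_I}\hat K(x).$$

The central assumption is that through each $v\in\hat K(x)$ there passes an affine map $y\mapsto v+T_v(y-x)$ with values in $\hat K(y)$. Each iteration solves the partial problem on one set $\hat K(x)$, computes $T_v$ at its solution, and takes a projected gradient step in $x$. Convergence is linear. The ratio, however, depends on a norm chosen for the parameter $x$ and on the Lipschitz constant of $v\mapsto T_v$.

The central assumption involves no norm on the parameters, and we ask what it guarantees by itself. Let $D$ bound the diameter of $K$ in the energy norm, and suppose that $-K_I\subset sK_I$. For deterministic methods, with no restriction on the dimension, the optimal error after $N$ partial problems is of order $D\,R(N,s)$, where

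$$R(N,s)=\min\{N^{-1/2},\ s^{1/3}N^{-2/3}\}.\tag{1}$$

In particular, the exponent is exactly $2/3$ over the class of centrally symmetric parameter sets. A method which retains only the gradient cannot improve on the exponent $1/2$, even in that class.

The closest earlier results concern smooth minimization on general convex sets. The conditional gradient method [4] gives an error $O(1/N)$ in the value of $J$, which is the first term of (1). Accelerated methods [9], [2] give $O(1/N^2)$, but with a geometric factor that grows with the dimension, for example on cubes. For general functions smooth in the maximum norm on a cube of dimension $n\ge N$, the lower bound $\Omega(1/(N\ln n))$ holds for every local oracle [6]. The affine-invariant rate $O(1/N^2)$ of [3] needs third-order smoothness, and the acceleration for affine couplings in [7] needs a smooth coupling. Neither is available here. The affine sections nevertheless give $O(N^{-4/3})$ in the value of $J$ on every centrally symmetric set, cubes included, with an absolute constant. We know of no earlier lower bound for methods that receive these sections.

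Section 2 states the problem and defines the methods. Section 3 describes an algorithm attaining (1). Section 4 proves the lower bounds. The Appendix contains a regularization of the examples.

## 2 Variational problem and classes of methods

Let $a$ be a symmetric, continuous and coercive bilinear form on a Hilbert space $V$. We take $a$ as the inner product, so that $\|\cdot\|$ is the energy norm, and we represent the load by $f\in V$. The variational inequality on a closed convex set $K$ becomes

$$\text{Find }\bar u\in K\text{ minimizing } J(v)=\tfrac12\|v-f\|^2 .$$

Its solution satisfies

$$\|v-\bar u\|^2\le 2\,(J(v)-J(\bar u))\qquad\forall v\in K.\tag{2}$$

Let $K_I$ be a non-empty, closed, bounded and convex subset of a Hilbert space $X_I$, such that

$$-K_I\subset sK_I\qquad\text{for some } s\ge1 .$$

The case $s=1$ is central symmetry. A convex body of dimension $n$ with centroid $0$ always allows $s=n$.

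We suppose that $\operatorname{diam}K\le D$ and that $K$ is the union of non-empty closed convex sets $\hat K(x)$, $x\in K_I$. A *section* is a continuous affine map $\sigma:X_I\to V$ with $\sigma(y)\in\hat K(y)$ for all $y\in K_I$. Hypotheses (7)–(11) of [5] are the following.

- **(H1)** $t\hat K(x)+(1-t)\hat K(y)\subset\hat K(tx+(1-t)y)$ for $0<t<1$.
- **(H2)** For each $x\in K_I$ and $v\in\hat K(x)$, an operator $T_v$ is given such that $y\mapsto v+T_v(y-x)$ is a section. If the sets overlap, $T_v$ may also depend on $x$.
- **(H3)** For some $c,\gamma>0$, the Hausdorff distance between $\hat K(x)$ and $\hat K(y)$ is at most $c\|x-y\|$, and the least distance between their points is at least $\gamma\|x-y\|$.
- **(H4)** $\|T_v-T_{\tilde v}\|\le C\|v-\tilde v\|$ on $K$.

We call the problem *admissible* if (H1) and (H2) hold. We denote by $u(x)$ the minimizer of $J$ on $\hat K(x)$, and set

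$$J_I(x)=J(u(x)),\qquad \sigma_x(y)=u(x)+T_{u(x)}(y-x),\qquad B(x)=T^*_{u(x)}(u(x)-f).$$

**Definition 1** *A* method *knows $V,X_I,K_I,f,s$ and $D$. It makes at most $N$ queries $x\in K_I$, receives $\sigma_x$ (that is, $u(x)$ and $T_{u(x)}$) after each one, and returns a point $\hat u\in V$. Each query, and the output, is an arbitrary deterministic function of the previous answers. A* gradient method *receives only $u(x)$ and $B(x)$.*

The algorithm of [5] is a gradient method. Only the queries are counted.

## 3 Solution by an accelerated decomposition

In this section the problem is admissible, and we translate it so that $f=0$.

### 3.1 Preliminary properties

Fix $0<\varepsilon\le1$ and put

$$\eta=\frac\varepsilon4,\qquad Y=(1-\eta)K_I,\qquad \Lambda=\frac{1+s}{\eta},\qquad \theta=\frac{\varepsilon}{9s}.$$

Then $\theta\Lambda\le 8/9\le1-\theta$. Let $h(p,y)=\min_{v\in\hat K(y)}(p,v)$.

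The first assertion below is a familiar property of affine set-valued maps (see, for example, [12]). The second is where the asymmetry enters.

**Lemma 1** *The function $h(p,\cdot)$ is affine on $K_I$. If $\sigma$ is a section and $e(y)=(p,\sigma(y))-h(p,y)$, then*

$$0\le e(y)\le\Lambda\,e(x)\qquad\forall x\in Y,\ y\in K_I .$$

**Proof.** By (H1), $h(p,\cdot)$ is convex. If $v$ realizes $h(p,x)$, the affine function $(p,v+T_v(\cdot-x))$ majorizes $h(p,\cdot)$ and agrees with it at $x$. Hence $h(p,\cdot)$ is also concave.

Thus $e$ is affine and non-negative. The bound follows by writing $x$ as the following convex combination of points of $K_I$:

$$x=(1-\eta)\frac{x}{1-\eta}+\frac{\eta}{1+s}\,y+\frac{\eta s}{1+s}\Big(-\frac ys\Big).\qquad\square$$

For $x\in Y$ let $\ell_x(y)=J_I(x)+(B(x),y-x)$. With $p=u(x)$ and $\sigma=\sigma_x$, the optimality of $u(x)$ gives $e(x)=0$. So $e\equiv0$, and

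$$\ell_x(y)=h(u(x),y)-\tfrac12\|u(x)\|^2 .\tag{3}$$

Consequently, for $x\in Y$ and $y\in K_I$,

$$J_I(y)-\ell_x(y)=\tfrac12\|u(y)-u(x)\|^2+\big[(u(x),u(y))-h(u(x),y)\big],\tag{4}$$

where both terms are non-negative. We also have

$$J_I(y)\le J(\sigma_x(y))=\ell_x(y)+\tfrac12\|\sigma_x(y)-\sigma_x(x)\|^2 .\tag{5}$$

Choose $\bar x$ with $\bar u\in\hat K(\bar x)$. Put $y^*=(1-\eta)\bar x$ and $\operatorname{gap}(x)=J_I(x)-J_I(y^*)$. The next lemma shows that working in $Y$ costs little, whatever the size of the load.

**Lemma 2** *If $x\in Y$ and $\operatorname{gap}(x)\le\Delta_*:=\varepsilon^2D^2/12$, then $\hat u=\sigma_x(x/(1-\eta))$ belongs to $K$ and*

$$2(J(\hat u)-J(\bar u))\le\varepsilon^2D^2 .$$

**Proof.** Let $u_0=\sigma_x(0)$ and $E=(\|\hat u\|^2-\|\bar u\|^2)^{1/2}$. We have $u(x)=(1-\eta)\hat u+\eta u_0$, while $(1-\eta)\bar u+\eta u_0\in\hat K(y^*)$ by (H1). Hence

$$\|(1-\eta)\hat u+\eta u_0\|^2\le2\Delta_*+\|(1-\eta)\bar u+\eta u_0\|^2 .$$

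Expanding both sides and using (2), we get

$$E^2\le\frac{2\Delta_*}{1-\eta}+\eta\big(\|\hat u-u_0\|^2-\|\bar u-u_0\|^2\big)\le\frac{2\Delta_*}{1-\eta}+2\eta DE .$$

Therefore $E\le2\eta D+\sqrt{2\Delta_*/(1-\eta)}\le\varepsilon D$. $\square$

### 3.2 Description of the algorithm

The algorithm has two phases. The first is the conditional gradient iteration [4] on $Y$, started at $x_0=0$:

$$x_{k+1}=x_k+t_k(z_k-x_k),\qquad z_k\in\operatorname*{argmin}_{z\in Y}(B(x_k),z),\qquad t_k=\frac2{k+2}.$$

By (4) and (5), $\operatorname{gap}(x_{k+1})\le(1-t_k)\operatorname{gap}(x_k)+t_k^2D^2/2$. Induction gives

$$\operatorname{gap}(x_k)\le\frac{2D^2}{k+2}\qquad(k\ge1).\tag{6}$$

The second phase is a sequence of stages. Each stage freezes one section and uses it to measure distances between parameters. Within a stage we use the optimistic projection step of [10] and query running averages, as in [1]. We write $\Pr(\cdot,S)$ for the projection on $S$.

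**Stage of length $m$, from a point $x_0\in Y$ already queried**

[1] Set $\sigma=\sigma_{x_0}$, $S=\sigma(Y)$, $\rho=m/\theta$, $\hat v_0=p_0=u(x_0)$ and $k=1$.

[2] Compute $v_k=\Pr(\hat v_{k-1}-\rho p_{k-1},S)$, and $z_k\in Y$ with $\sigma(z_k)=v_k$.

[3] Set $x_k=\dfrac{(m+k-1)x_{k-1}+(1-\theta)x_0+\theta z_k}{m+k}$.

[4] Query $x_k$. Set $p_k=u(x_k)$ and $\hat v_k=\Pr(\hat v_{k-1}-\rho p_k,S)$.

[5] If $k=m$, return $x_m$. Otherwise increase $k$ and go to [2].

The set $S$ is convex and weakly compact, and each projection is a convex quadratic minimization on $Y$.

### 3.3 Convergence of the algorithm

The frozen section need not be optimal at the later points. The weight kept on $x_0$ in step [3] compensates for this.

**Proposition 1** *A stage of length $m$ gives*

$$\operatorname{gap}(x_m)\le\Big(1-\frac\theta2\Big)\operatorname{gap}(x_0)+\frac{\theta^2D^2}{4m^2}.$$

**Proof.** Write $\ell_k=\ell_{x_k}$, $v^*=\sigma(y^*)$ and $e_k(y)=(p_k,\sigma(y))-h(p_k,y)$. Since $\ell_k$ is affine,

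$$(m+k)J_I(x_k)=(m+k-1)\ell_k(x_{k-1})+(1-\theta)\ell_k(x_0)+\theta\ell_k(z_k).$$

From (4),

$$\ell_k(x_{k-1})\le J_I(x_{k-1})-\tfrac12\|p_k-p_{k-1}\|^2,\qquad \ell_k(x_0)\le J_I(x_0)-e_k(x_0).$$

From (3), (4) and Lemma 1,

$$\begin{aligned}\ell_k(z_k)&=\ell_k(y^*)+(p_k,v_k-v^*)-e_k(z_k)+e_k(y^*)\\&\le J_I(y^*)+(p_k,v_k-v^*)+\Lambda e_k(x_0).\end{aligned}$$

As $\theta\Lambda\le1-\theta$, the terms in $e_k(x_0)$ can be dropped, and

$$\begin{aligned}(m+k)\operatorname{gap}(x_k)\le{}&(m+k-1)\operatorname{gap}(x_{k-1})+(1-\theta)\operatorname{gap}(x_0)\\&+\theta(p_k,v_k-v^*)-\tfrac m2\|p_k-p_{k-1}\|^2 .\end{aligned}\tag{7}$$

The two projections and Young's inequality give

$$\begin{aligned}
2\rho(p_{k-1},v_k-\hat v_k)&\le\|\hat v_{k-1}-\hat v_k\|^2-\|v_k-\hat v_k\|^2,\\
2\rho(p_k,\hat v_k-v^*)&\le\|\hat v_{k-1}-v^*\|^2-\|\hat v_k-v^*\|^2-\|\hat v_{k-1}-\hat v_k\|^2,\\
2\rho(p_k-p_{k-1},v_k-\hat v_k)&\le\rho^2\|p_k-p_{k-1}\|^2+\|v_k-\hat v_k\|^2 .
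\end{aligned}$$

We add these and use $\theta\rho=m$. The second line of (7) is then at most

$$\frac{\theta^2}{2m}\big(\|\hat v_{k-1}-v^*\|^2-\|\hat v_k-v^*\|^2\big).$$

Summing over $k$ yields $2m\operatorname{gap}(x_m)\le m(2-\theta)\operatorname{gap}(x_0)+\theta^2D^2/(2m)$. $\square$

**Theorem 1** *For every $N\ge1$ there is a method which, on every admissible problem, returns $\hat u\in K$ with*

$$\|\hat u-\bar u\|\le\sqrt{2(J(\hat u)-J(\bar u))}\le33\,D\,R(N,s).$$

**Proof.** We count the queries needed to reach the hypothesis of Lemma 2. By (6), the first phase alone needs at most $24\varepsilon^{-2}$.

If $s\le1/\varepsilon$, we instead stop the first phase when (6) guarantees $\operatorname{gap}\le\theta D^2$. This takes at most $2/\theta\le18\sqrt s\,\varepsilon^{-3/2}$ queries. Put $\Delta_j=(1-\theta/4)^j\theta D^2$. For $j=0,1,\dots$, as long as $\Delta_j>\Delta_*$, run a stage of length

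$$m_j=\big\lceil D\sqrt{\theta/\Delta_j}\,\big\rceil\le2D\sqrt{\theta/\Delta_j}.$$

By Proposition 1, this stage reduces the bound on the gap from $\Delta_j$ to $\Delta_{j+1}$. The total length of the stages is at most

$$2D\sqrt{\theta/\Delta_*}\sum_{i\ge0}(1-\theta/4)^{i/2}\le\frac{16D}{\sqrt{\theta\Delta_*}}\le167\sqrt s\,\varepsilon^{-3/2}.$$

So $185\min\{\varepsilon^{-2},\sqrt s\,\varepsilon^{-3/2}\}$ queries always suffice. For $\varepsilon=33R(N,s)$ this number is at most $N$.

If $33R(N,s)>1$, we query $0$ and minimize $J$ on $\sigma_0(K_I)$. By (4) and (5) at $y=\bar x$, the value obtained is at most $J(\bar u)+D^2/2$. $\square$

## 4 Lower bounds

We use a resisting oracle in the sense of [8]. We construct two families of sets which differ by a single linear constraint and which agree with all the answers. The difficulty is that each answer contains a whole section. This section must satisfy, for every parameter, constraints that have not yet been chosen.

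### 4.1 Construction of the convex sets

Put

$$n=N+1,\qquad\delta=\frac1{2n},\qquad w=\big\lceil(n/s^2)^{1/3}\big\rceil,\qquad\mu=\frac1{sw},\qquad H=4\sqrt w .$$

Note that $\mu\sqrt n\le\sqrt w$.

Let $\Omega$ be the set of words of length $N$ in an alphabet of $2n$ letters, and let $\omega|j$ be the prefix of $\omega$ of length $j$. Take

$$X_I=\mathbb R^\Omega,\qquad K_I=\operatorname{conv}\{\mathbf e_\omega,\,-\mathbf e_\omega/s:\ \omega\in\Omega\}.$$

Then $-K_I\subset sK_I$. On $K_I$ we have $\sum|y_\omega|\le1$ and $\tau(y):=1-\sum y_\omega\in[0,2]$.

Let $W$ be the Euclidean space with orthonormal basis $\mathbf e_0$, $\xi_\alpha$, $\zeta_\alpha$, where $\alpha$ runs over the words of length $0,\dots,N$. The load is $0$.

The construction depends on a hidden word $\pi\in\Omega$. Let $k(\omega)$ be the first position at which $\omega$ and $\pi$ differ, with $k(\pi)=n$. Define

$$g_j=\xi_{\pi|j-1}\quad(1\le j\le n),\qquad d_j=g_j-\zeta_{\pi|j}\quad(1\le j\le N),\qquad d_n=g_n,$$

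$$G_i=g_1+\dots+g_i,\qquad r_i=d_1+\dots+d_i .$$

The $d_j$ are mutually orthogonal. Moreover, $(r_i,g_j)$ equals $1$ if $j\le i$ and $0$ otherwise. For $m\in\{N,n\}$ set

$$M(y)=\sum_\omega y_\omega\,g_{k(\omega)}-(\delta+\mu\tau(y))\,G_n,$$

$$Q_m=\{v\in W:\ v\perp\mathbf e_0,\ \|v\|\le4H,\ (r_i,v)\ge0\text{ for }1\le i\le m\},$$

$$\hat K_m(y)=H\tau(y)\,\mathbf e_0+M(y)+Q_m .\tag{8}$$

Each family consists of affine translates of one convex set, so it is admissible. Since $\|M(y)\|\le H$, both lie in the ball of radius $7H$.

**Lemma 3** *The solution for $m=N$ is $0$. The solution for $m=n$ has norm at least $1/(4\sqrt n)$.*

**Proof.** We have $\tau(\mathbf e_\pi)=0$ and $-M(\mathbf e_\pi)=\delta G_n-g_n\in Q_N$. Hence $0\in\hat K_N(\mathbf e_\pi)$.

Now let $v=H\tau\mathbf e_0+v'\in\hat K_n(y)$, where $\tau=\tau(y)$. Then

$$\sqrt{2n}\,\|v'\|\ge(r_n,v')\ge(r_n,M(y))=\tfrac12-(1+\mu n)\tau .$$

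As $1+\mu n\le\sqrt{2n}\,H$, we obtain $\sqrt2\,\|v\|\ge\|v'\|+H\tau\ge1/(2\sqrt{2n})$. $\square$

### 4.2 Construction of the answers

For $1\le t\le N$ put $l=\min\{t+w,n\}$ and

$$a_t(\omega)=\begin{cases}g_{k(\omega)}&\text{if }k(\omega)\le t,\\[2pt] \displaystyle\sum_{j=t}^{l-1}\xi_{\omega|j}+\sum_{j=t+1}^{l-1}\zeta_{\omega|j}&\text{if }k(\omega)>t,\end{cases}$$

$$M_t(y)=\sum_\omega y_\omega\,a_t(\omega)-(\delta+\mu\tau(y))\,G_t .$$

The map $M_t$ depends only on $\pi|t$. On $K_I$ it satisfies $\|M_t(y)\|\le\sqrt{2w}+\frac12+2\sqrt w\le H$.

Suppose $k(\omega)>t$. The product $(d_j,a_t(\omega))$ equals $1_{k(\omega)\ge j}-1_{k(\omega)>j}$ for $t<j<l$. It equals $1_{k(\omega)\ge l}$ for $j=l$, and it vanishes otherwise. Therefore

$$(d_j,a_t(\omega))=1_{j=\min\{k(\omega),\,l\}}.\tag{9}$$

Thus $a_t(\omega)$ imitates $g_{k(\omega)}$ over a window of length $w$, whatever the remaining letters of $\pi$ may be. The term in $\mu$ absorbs the error beyond this window. These two devices contribute about $\sqrt w$ and $\sqrt n/(sw)$ to the diameter, and $w$ was chosen to balance them.

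**Lemma 4** *For $y\in K_I$, the number $(r_i,M_t(y)-M(y))$ is zero if $i\le t$, and at least $\delta$ if $t<i\le n$.*

**Proof.** By (9), this number equals

$$\sum_{\omega:\ l\le i<k(\omega)}y_\omega+(\delta+\mu\tau(y))\,(i-t)_+ .$$

It vanishes for $i\le t$. For $i>t$ it suffices to check the vertices of $K_I$.

At a vertex, the sum can be negative only if $y=-\mathbf e_\omega/s$ and $l\le i<n$. It then equals $-1/s$. In that case $l=t+w$, so that $\mu\tau(y)(i-t)\ge\mu w=1/s$. $\square$

**Definition 2** *For the load $0$, a section $\sigma$ is* optimal at $x$ *if*

$$(\sigma(x),v-\sigma(y))\ge0\qquad\forall y\in K_I,\ v\in\hat K(y).$$

Taking $y=x$ shows that such a section satisfies $\sigma(x)=u(x)$.

**Lemma 5** *Let $x\in K_I$ satisfy*

$$\sum_{k(\omega)>t}|x_\omega|\le\delta.\tag{10}$$

*Let $p$ be the point of least norm of $\{v:(r_i,v)\ge(r_i,M_t(x))\text{ for }i\le t\}$. Then*

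$$\sigma(y)=H\tau(y)\mathbf e_0+p+M_t(y)-M_t(x)$$

*depends only on $x$ and $\pi|t$. For both families (8), it is a section optimal at $x$.*

**Proof.** We have $\|p\|\le\|M_t(x)\|\le H$. The optimality conditions give $p=\sum_{i\le t}\lambda_ir_i$, with $\lambda_i\ge0$ and $\lambda_i(r_i,p-M_t(x))=0$. Consider

$$z(y)=[p-M_t(x)]+[M_t(y)-M(y)].$$

This vector is orthogonal to $\mathbf e_0$ and has norm at most $4H$.

For $i\le t$, Lemma 4 gives $(r_i,z(y))=(r_i,p-M_t(x))\ge0$. For $i>t$, the vector $r_i-r_t$ is orthogonal to $p,g_1,\dots,g_t$. By (9) and (10),

$$(r_i,p-M_t(x))\ge-(r_i-r_t,M_t(x))\ge-\delta,$$

and Lemma 4 again gives $(r_i,z(y))\ge0$. Hence $z(y)\in Q_n\subset Q_N$, so $\sigma$ is a section of both families.

Finally, $(p,z(y))=0\le(p,v)$ for all $v\in Q_N$. This is optimality at $x$. $\square$

We can now answer any adaptive sequence of queries. When $x_t$ is presented, $\pi|t-1$ has already been fixed. Among the $2n$ possible next letters, at least one makes (10) true for $x_t$. We choose it as the next letter of $\pi$ and answer with the section $\sigma_t$ of Lemma 5. After $N$ queries, all the answers are valid for both families.

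**Remark 1** For $\gamma>0$, we may *append the parameter*: replace $\hat K(y)$ by $\hat K(y)\times\{\gamma y\}$, each section $\sigma(y)$ by $(\sigma(y),\gamma y)$, and $f$ by $(f,0)$. This preserves admissibility and the optimality of sections, and it gives the second half of (H3). Since $\|y\|\le1$ on $K_I$, it raises $J$ by at most $\gamma^2/2$. By (2), the first component of the solution moves by at most $\gamma$.

### 4.3 Optimality of the rates

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge1$, $s\ge1$ and $D>0$, there are finite-dimensional data $V,X_I,K_I,f$, with $-K_I\subset sK_I$, such that every method has*

$$\|\hat u-\bar u\|\ge c_0\,D\,R(N,s)$$

*on some problem of diameter at most $D$ satisfying (H1)–(H4) with $c=2\gamma$. On this problem, the answers received are the same for every choice of operators satisfying (H2) and (H4).*

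**Proof.** We may assume that no query is repeated. Divide the families (8) by $7H$. They then lie in the unit ball, and by Lemma 3 their solutions are separated by at least

$$\Gamma=\frac1{112\sqrt{nw}}\ge\frac{R(N,s)}{252}.$$

Here we used $n\le2N$ and $w\le2\max\{1,(n/s^2)^{1/3}\}$.

Append the parameter with coefficient $\Gamma/4$, and divide by $2$. The families again lie in the unit ball. Their solutions are at least $\Gamma/4$ apart, and the points $\sigma_t(x_t)$ are now distinct.

We use Proposition 2 of the Appendix with $\gamma=\Gamma/48$. Its space, its load and its rule $(x_t,\sigma_t)\mapsto\tilde\sigma_t$ are fixed in advance. We can therefore run the method and answer each $x_t$ with $\tilde\sigma_t$.

The proposition then gives two problems with the required properties and with exactly these answers. Their diameters are at most an absolute constant $D_0$, and their solutions are at least $\Gamma/4-6\gamma=\Gamma/8$ apart. The common output has error at least $\Gamma/16$ on one of them. Scaling by $D/D_0$ completes the proof. $\square$

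**Theorem 3** *Some gradient method has $\|\hat u-\bar u\|\le7D/\sqrt N$ on every admissible problem. Conversely, there is an absolute constant $c_1>0$ such that, for all $N$ and $D$ and suitable finite-dimensional data with $s=1$, every gradient method has error at least $c_1D/\sqrt N$ on some problem satisfying (H1)–(H4) in which $T_v$ does not depend on $v$.*

**Proof.** For $N\ge24$, run the first phase with $\varepsilon=\sqrt{24/N}$ and return $u(x)$. This point is within $\eta D$ of the point of Lemma 2, so its error is at most $\frac54\varepsilon D$. For $N<24$, any partial solution suffices.

For the lower bound, use (8) with $s=1$, but now take $w=1$, $\mu=0$ and $H=4$. Let $T$ be the linear part of $H\tau\mathbf e_0+M$. The norm bounds, Lemma 3 and the case $i\le t$ of Lemma 4 remain valid.

Choose the letters of $\pi$ as before, and let $p$ be as in Lemma 5 for $x=x_t$. For $i>t$, (10) gives

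$$(r_i,p-M(x))\ge-(r_i-r_t,M(x))\ge-\delta+\delta(i-t)\ge0 .$$

Hence $u(x)=H\tau(x)\mathbf e_0+p$ for both families. The vector $B(x)$ is the gradient of

$$y\mapsto H^2\tau(x)\tau(y)+(p,M(y)),$$

and $(p,M(y))=(p,M_t(y))$. So the answer depends only on $x$ and $\pi|t$.

The diameters are at most $56$, and the two solutions are at least $1/(4\sqrt n)$ apart. We append the parameter with coefficient $1/(16\sqrt n)$ to obtain (H3), and rescale. $\square$

**Remark 2** Each example is covered by the linear convergence theorem of [5]. In Theorem 2 the form has condition number one and $c/\gamma=2$, but the dimension, the load and the constant $C$ of (H4) depend on $N$ and $s$. Thus the conditioning of $a$ and of (H3) cannot by itself give a uniform linear rate, for any deterministic method.

**Remark 3** Theorem 1 holds on every parameter set, whereas Theorem 2 uses a particular polytope. We do not claim that $2/3$ is the best exponent for each symmetric set, such as the cube. We also do not treat randomized methods.

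## Appendix

### Regularization of a family with prescribed sections

The families (8) have many sections through a given point. We now modify them so that the prescribed answers become the only possible ones and (H3) holds with $c=2\gamma$.

Let $W$ be a Euclidean space of dimension at least two. Let $K_I$ be as in Section 4, and let $\rho_0\le1$ be the radius of a ball centred at $0$ and contained in it.

**Proposition 2** *Let $0<\gamma\le1$. There is $\lambda>0$, depending only on $\gamma$ and $\rho_0$, with the following property.*

*Let $\hat K$ be an admissible family in the unit ball of $W$, with load $0$ and solution $\bar u$. Let $\sigma_t$ be sections optimal at $x_t$, $1\le t\le N$, such that the points $p_t=\sigma_t(x_t)$ are distinct. Put $\nu_t=(-p_t,1/\lambda)$.*

*Then there is a problem in $(W\times\mathbb R)\times X_I$, with load $((0,1/\lambda),0)$, such that:*

1. *(H1)–(H4) hold with $c=2\gamma$, and the diameter is at most an absolute constant $D_0$.*
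2. *For all operators satisfying (H2) and (H4), the answer at $x_t$ is*
$$\tilde\sigma_t(y)=\big((\sigma_t(y),0)+\gamma\nu_t/\|\nu_t\|,\ \gamma y\big).$$
3. *The $W$-component of the solution is within $3\gamma$ of $\bar u$.*

**Proof.** Let $\varphi_y$ be the support function of $\hat K(y)$. It is convex and $1$-Lipschitz, and it is affine in $y$ by Lemma 1. Every operation below preserves affine dependence on $y$.

*Step 1: making the sets nearly equal.* Fix a smooth radial function $0\le\chi\le1$, equal to $1$ for $\|q\|\le3$ and to $0$ for $\|q\|\ge4$. Let $\psi(r)$ equal $0$ on $[0,2]$, $(r-2)^2/6$ on $[2,5]$, and $r-7/2$ for $r\ge5$. Put

$$F_y(q)=\chi(q)\varphi_y(q)+\kappa\,\psi(\|q\|).$$

The distributional Hessian of $\chi\varphi_y$ is bounded below by an absolute constant, and it is non-negative outside $3\le\|q\|\le4$. On that annulus the Hessian of $\psi(\|q\|)$ is at least $I/9$. So $F_y$ is convex for a suitable absolute constant $\kappa$.

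For $\nu=(q,q_0)\in W\times\mathbb R$ define

$$F_y^\#(\nu)=\begin{cases}\lambda q_0\,F_y\big(q/(\lambda q_0)\big)&\text{if }q_0>0,\\ \kappa\big(\|q\|-\tfrac72\lambda q_0\big)&\text{if }\|q\|>5\lambda q_0,\end{cases}\qquad F_y^\#(0)=0 .$$

The two formulas agree where both apply, and their open domains cover all $\nu\ne0$. Hence $F^\#_y$ is convex and positively homogeneous. It is the support function of a compact convex set $A(y)$. With $\kappa'=4+\frac72\kappa$ we have

$$\big|F_y^\#(\nu)-\kappa\|q\|\big|\le\kappa'\lambda\|\nu\|.\tag{11}$$

We choose $\lambda=\gamma\rho_0/(2\kappa')$.

For $\|q\|<2\lambda q_0$ we have $F_y^\#(\nu)=\varphi_y(q)$. So the convex sets $A=\bigcup_yA(y)$ and $K\times\{0\}$ have the same support function near $(-\bar u,1/\lambda)$, and hence the same face in that direction. It follows that $(\bar u,0)$ is the point of $A$ nearest to $f_0=(0,1/\lambda)$.

*Step 2: selecting the prescribed sections.* Fix $t$ and $y$, and put

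$$d(q)=\varphi_y(q)-(\sigma_t(y),q),\qquad r=\|q+p_t\|.$$

The function $d$ is convex, non-negative and $2$-Lipschitz. By optimality of $\sigma_t$, it vanishes at $-p_t$. We claim that, for $0<\epsilon<1$,

$$\Psi=r^\epsilon\,(d+2\sqrt\epsilon\,r)$$

is convex.

On a line of unit speed avoiding $-p_t$, write $r'=\cos\vartheta$, so that $r''=\sin^2\vartheta/r$. A subgradient of $d$ has radial component at least $d/r$ and norm at most $2$. Thus

$$r'd'\ge\frac dr\cos^2\vartheta-2|\cos\vartheta\sin\vartheta| .$$

Since $d''\ge0$, we obtain in the sense of distributions

$$\begin{aligned}r^{1-\epsilon}\Psi''&\ge2\epsilon r'd'+\epsilon\big((\epsilon-1)\cos^2\vartheta+\sin^2\vartheta\big)\frac dr+2\sqrt\epsilon\,(\epsilon\cos^2\vartheta+\sin^2\vartheta)\\&\ge2\sqrt\epsilon\,\big(\sqrt\epsilon\,|\cos\vartheta|-|\sin\vartheta|\big)^2\ge0 .\end{aligned}$$

Continuity handles the lines through $-p_t$, and the claim is proved. Note also that $\Psi=O(r^{1+\epsilon})$ near $-p_t$.

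Take smooth cut-offs $0\le\chi_t\le1$ with disjoint supports in $\{\|q\|<2\}$, each equal to $1$ near $-p_t$. Restoring the indices, set

$$F_{y,\epsilon}=F_y+\sum_t\chi_t\,(\Psi_{t,y}-d_{t,y}).$$

In a fixed neighbourhood of $-p_t$ this function equals $(\sigma_t(y),q)+\Psi_{t,y}$, which is convex. On the rest of the support of $\chi_t$ it is a linear function plus

$$\big(1+\chi_t(r^\epsilon-1)\big)\,d+2\sqrt\epsilon\,\chi_tr^{1+\epsilon}.$$

There, as $\epsilon\to0$, the factor of $d$ tends to $1$ and the last term tends to $0$, both in $C^2$. The Hessian is therefore at least $-o(1)I$, uniformly in $y$.

The function $(\|q\|^2+\lambda^{-2})^{1/2}$ is strongly convex on $\|q\|\le2$. Consequently $F^\#_{y,\epsilon}+\frac\gamma3\|\nu\|$ is convex for small $\epsilon$. Moreover, $F^\#_{y,\epsilon}$ is differentiable at $\nu_t$ with gradient $(\sigma_t(y),0)$, and it tends to $F_y^\#$ uniformly on the unit sphere.

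*Step 3: smoothing.* Average $F^\#_{y,\epsilon}$ over rotations, with a smooth density concentrated near the identity. This is a classical regularization of support functions (see [13]). The result is smooth away from $0$, and adding $\frac\gamma3\|\nu\|$ still makes it convex.

As the density concentrates, the gradient at $\nu_t$ tends to $(\sigma_t(y),0)$. Indeed, gradients of converging convex functions converge at every point where the limit is differentiable [11, Theorem 24.5]. The error $b_t(y)$ is affine in $y$, so it is uniformly small.

We subtract $\sum_t\tilde\chi_t(\nu/\|\nu\|)(b_t(y),\nu)$, where the $\tilde\chi_t$ are fixed smooth cut-offs with disjoint supports, equal to $1$ near the directions $\nu_t$. This correction is small in $C^2$ on the sphere. We obtain positively homogeneous functions $\Phi_y$, smooth away from $0$ and as close as we wish to $F_y^\#$ on the sphere, such that

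$$\nabla\Phi_y(\nu_t)=(\sigma_t(y),0),\qquad \Phi_y+\tfrac{2\gamma}3\|\nu\|\ \text{ is convex}.$$

Then $S_y=\Phi_y+\gamma\|\nu\|$ is the support function of a smooth body $A'(y)$ of positive curvature. The new family is $A'(y)\times\{\gamma y\}$.

*Step 4: verification.* Hypothesis (H1) holds because $S_y$ is affine in $y$.

By (11), we may assume that $|\Phi_y(\nu)-\kappa\|q\||\le\gamma\rho_0$ for unit $\nu$ and $y\in K_I$. An affine function of $y$ with this bound is $\gamma$-Lipschitz. This gives (H3) with $c=2\gamma$. It also gives the diameter bound $D_0=2\kappa+6$.

Let $o(y)$ be the mean of $\nabla S_y$ on the unit sphere. It is affine in $y$ and interior to $A'(y)$. Each $v\in A'(x)$ can be written as

$$v=o(x)+\varrho\,(\nabla S_x(\nu)-o(x)),\qquad0\le\varrho\le1,\quad\|\nu\|=1 .$$

Replacing $x$ by $y$ on the right defines a section through $v$, which proves (H2).

The linear part of this section is a constant plus $\Theta(x,v-o(x))$, where $\Theta$ is positively homogeneous of degree one in its second argument. By the inverse function theorem, $\Theta$ is smooth where that argument is non-zero. It is therefore Lipschitz for $x\in K_I$ and bounded second argument. Since $\gamma x$ is a coordinate of the point, (H4) follows.

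The point $\nabla S_{x_t}(\nu_t)=(p_t,0)+\gamma\nu_t/\|\nu_t\|$ is the point of $A'(x_t)$ nearest to $f_0$, because $f_0$ minus this point is a positive multiple of $\nu_t$.

Let $x$ be interior to $K_I$, and let $\sigma$ be any section of $A'$ with $\sigma(x)=\nabla S_x(\nu)$. The affine function $S_y(\nu)-(\nu,\sigma(y))$ is non-negative on $K_I$ and vanishes at $x$, so it vanishes identically. Strict convexity forces $\sigma(y)=\nabla S_y(\nu)$. For operators satisfying (H4), continuity extends this conclusion to boundary points $x$. This proves assertion 2.

Finally, $\bigcup_yA'(y)$ is arbitrarily close in Hausdorff distance to the parallel body of $A$ at distance $\gamma$. We can therefore arrange that its point nearest to $f_0$ lies within $2\gamma$ of $(\bar u,0)$. Remark 1 gives assertion 3. $\square$
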